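# The Computational Price of the PAC Time Gap for a Fixed Linear Plant

Claude

*Autonomous unpublished manuscript*

***Abstract*—A PAC time-optimal controller reaches its target, with high probability, within an additive gap of the shortest possible time. We show that a small gap can be computationally out of reach even for a known, stable linear plant that is fixed once and for all. We construct plants with rational coefficients and finitely many actions, whose task is to bring one output to a set-point with $b$ digits of accuracy. An elementary controller has gap $b$, and exhaustive search to depth $g$ lowers the gap to $b-g$ at cost $2^{O(g)}\mathrm{poly}(b)$. This trade-off is nearly optimal. For one plant with four state variables, gap $b-b^{\eta}$ is unattainable in polynomial time for every fixed $\eta\in(0,1]$, unless NP = RP. Under the randomized Exponential Time Hypothesis, for every $\epsilon>0$ there is a plant on which saving $g=b^\eta$ steps costs more than $2^{g^{1-\epsilon}}$. A version with savings linear in $b$ holds for plants that start at rest and have a single on/off input.**

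## I. Introduction

Knowing a system is not the same as knowing how to drive it quickly. Liu et al. [1] formulate Probably Approximately Correct (PAC) time-optimal control for deterministic systems with finitely many actions. They ask for a reaching time within $\epsilon_{rec}$ steps of the optimum, using a number of samples polynomial in a covering number $\mathcal N_S$ of the state space. To measure the gap on a linear DC motor model, they enumerate action sequences.

Both costs look avoidable for linear plants. A few transitions identify such a plant, and one might hope to analyze it once and then serve each new set-point in time polynomial in $\log\mathcal N_S$. The usual hardness proofs do not exclude this, because they write a hard instance into the system matrices or the action set.

We show that the set-point and the initial state can carry the whole instance. Let $b=\Theta(\log\mathcal N_S)$ be the number of digits of accuracy required. Our contributions are as follows.

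1) For every $k\ge1$ we construct a stable linear plant with $k+3$ state variables and a finite action set. On it, gap $b-g$ is attainable at cost $2^{O(g)}\mathrm{poly}(b)$ (Theorem 1).
2) For $g=b^\eta$ with fixed $\eta\in(0,1]$, this cost cannot be polynomial unless NP = RP. It cannot be $2^{o(g^{k/(k+4)})}$ under the randomized Exponential Time Hypothesis (Theorem 2).
3) For every $\epsilon\in(0,1/2)$ we construct a stable plant with one on/off input for which the following holds from rest. It is NP-hard to tell whether the optimal time is at most an $\epsilon$ fraction, or more than a $1-\epsilon$ fraction, of the time allotted to an elementary controller (Theorem 3).

These are worst-case bounds on computation, for specially built plants whose targets are narrow intervals of one output.

Section II reviews earlier work, and Section III collects tools. Section IV states the problem. Section V gives the construction and the trade-off. Section VI treats a single on/off input, and Section VII concludes.

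## II. Related Works

Covering numbers govern the PAC guarantees for continuous state spaces in [2] and [3], the second of which underlies [1]. Lower bounds are known for learning control in metric spaces [4] and for sampling-based reachability [5]. They rest on information that the learner lacks, so they do not apply to a plant known in advance.

Table I lists the closest computational results that we know for linear systems. In each of them the system is part of the input. Fixed *switched* systems can also be hard, through encodings of Post's correspondence problem in the style of Paterson [9], but these change the state matrix with the action. Our plants have a single state matrix. On the positive side, Boker, Henzinger and Otop [10] solve the finite exact-target problem for one rational discount factor.

| Work | Part of the input | Result |
|---|---|---|
| Wu and He [6] | two matrices of growing dimension | optimal switching is NP-hard |
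| Jaax and Kiefer [7] | a growing set of $2\times2$ matrices | reachability is NP-hard |
| Fijalkow et al. [8] | the matrix and an infinite control set | reachability is undecidable |
| This paper | only the target and the initial state | nearly tight cost of the time gap |

TABLE I: Hardness results for controlled linear systems.

The closest idea is Lobstein's theorem [11] that subset sum stays hard when the weights may be preprocessed. There the weights are designed for each instance size. Ours must be the impulse response of one rational plant of finite order.

We borrow three techniques. Storing constraints in separate digits goes back to Karp [12]. Meshes of growing dimension give lower bounds with exponent tending to one, as in Marx and Sidiropoulos [13]. Lemma 1 is a weak form of classical Padé estimates for logarithms; see Rhin and Toffin [14]. The new step is to embed a mesh in the time axis of a fixed plant, using resonances between its decay rates.

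## III. Preliminaries

### A. Complexity Assumptions

RP is randomized polynomial time with one-sided error. By the sparsification lemma [15], the randomized Exponential Time Hypothesis (rETH) implies that no bounded-error algorithm decides 3-SAT with $m$ clauses in time $2^{o(m)}$. We assume that every clause has exactly three literal occurrences. By repeating clauses, we may assume that $m$ exceeds any given constant.

### B. Routing on a Mesh

The mesh $\{0,\dots,n-1\}^k$ joins points at $\ell_1$-distance one, and it has a Hamiltonian path. Place a token on each point. A *round* swaps the tokens along the edges of a matching.

Every permutation of the tokens can be realized in $(2k-1)n$ rounds, and the rounds can be found in polynomial time. This follows from the constructive bounds $rt(P_n)\le n$ and $rt(G\times G')\le2rt(G)+rt(G')$ on the routing numbers of paths and Cartesian products [16].

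### C. Logarithms of Nearby Integers

**Lemma 1** (Separation). *For every $k\ge1$ and every sufficiently large integer $q$, there is $c>0$ such that*

$$\Big|\sum_{i=1}^{k+1}a_i\log(1+i/q)\Big|\ge cH^{-(k+3)}$$

*for all nonzero $a\in\mathbb Z^{k+1}$, where $H=\max_i|a_i|$.*

*Proof.* Put $w=k+1$ and call the sum $\Lambda$. Then

$$\Lambda=\int_0^w\frac{\psi(x)}{q+x}\,dx,$$

where $\psi=a_j+\dots+a_w$ on $(j-1,j)$. The function $\psi$ is integer-valued, is not identically zero, and satisfies $|\psi|\le wH$.

Let $F=\prod_{j=0}^w(x-j)$. Choose $G$ to be, up to sign, a product of some of $x-1,\dots,x-(w-1)$ such that $\psi G\ge0$. For even $\nu\ge2$, the polynomial $Q=(GF^\nu)^{(\nu)}/\nu!$ has integer coefficients and degree less than $w(\nu+1)$. Integrating by parts $\nu$ times on each unit interval gives

$$I:=\int_0^w\frac{\psi Q}{q+x}\,dx=\int_0^w\frac{\psi GF^\nu}{(q+x)^{\nu+1}}\,dx .$$

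Let $M=\mathrm{lcm}(1,\dots,w(\nu+1))$. There is $B\ge2$, depending only on $w$, such that for $q\ge w$,

$$(Bq)^{-\nu-1}\le I\le H(B/q)^\nu,\qquad |Q(-q)|\le(Bq)^{w(\nu+1)},\qquad M\le B^\nu .$$

For the first inequality, restrict the nonnegative integrand to the middle third of a unit interval on which $\psi\neq0$. The second bounds $F$ and $G$ on $[0,w]$. The third holds because the absolute coefficient sum of $Q$ is at most exponential in $\nu$. The fourth is Chebyshev's estimate.

Dividing $Q$ by $q+x$ in $\mathbb Z[x]$ shows that $I=Q(-q)\Lambda+J/M$ for an integer $J$. Let $q>B^2$, and take the least even $\nu\ge2$ with $(q/B^2)^\nu\ge2H$. Then $0<I\le1/(2M)$, so $|Q(-q)\Lambda|\ge I$. Hence

$$|\Lambda|\ge(Bq)^{-(w+1)(\nu+1)},\qquad \nu\le2+\frac{\log 2H}{\log(q/B^2)} .$$

For large $q$ we have $(w+1)\log(Bq)\le(w+2)\log(q/B^2)$. Therefore $|\Lambda|\ge(Bq)^{-3(w+1)}(2H)^{-(w+2)}$. □

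## IV. Problem Formulation

### A. Motivating Example

Consider a heated body whose sensor reads the sum of several decaying modes. Suppose one mode shrinks by $10^{-3}$ per step and another by $10^{-4}$. An input that has decayed for eight steps in the first mode affects the 24th decimal of the reading. So does an input that has decayed for six steps in the second.

One digit of the set-point thus couples two actions, and later digits couple actions that are further apart. We will show that three such modes create enough couplings to express any formula.

### B. Assumptions

A *plant* is a linear time-invariant system with rational coefficients, a compact invariant state space $S$, and a linear output $y$. An action sets finitely many on/off switches. The plant comes with a fixed integer base $\beta$, and constants in $O(\cdot)$ may depend on the plant. There are no obstacles, so $S_{safe}=S$. The state $0$ is called *rest*.

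### C. Problem Statement

**Definition 1** (Task). *A task consists of an integer $b\ge1$ in unary, a set-point $z\in[0,1)$ and an initial state $s_0$. Both $z$ and the coordinates of $s_0$ are multiples of $\beta^{-b}$. The target is*

$$S_{target}=\{s\in S:|y(s)-z|\le\beta^{-b}\},$$

*and $t^*(s_0)$ is the least number of steps in which it can be reached.*

We take $\mathcal N_S$ at the scale $\beta^{-b}$ of the target, so $\log\mathcal N_S=\Theta(b)$.

**Definition 2** (Attaining a Gap). *Fix any $\delta<1$. A randomized algorithm attains gap $\epsilon_{rec}$ at cost $C(b)$ if, on every task, it runs in time $C(b)$ and outputs an action sequence whose reaching time $t$ satisfies*

$$\Pr[t-t^*(s_0)\le\epsilon_{rec}]\ge1-\delta .$$

The algorithm may know the plant. Any learner meeting Definition 3 of [1] yields such an algorithm: train it on a simulator, then run its policy from $s_0$. Our lower bounds therefore apply to the combined cost of training and execution. They also bound the number of samples of any learner whose combined cost is polynomial in $b$ and in that number.

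## V. The Cost of a Smaller Time Gap

Fix $k\ge1$ and an integer $q>k+1$ for which Lemma 1 holds. Put

$$\bar q=q+k+1,\qquad P=\{q,q+1,\dots,\bar q\},\qquad \mu=\bar q/q<2,\qquad \Delta=3\bar q .$$

We call the elements of $P$ *speeds*.

### A. Plant Design

The following finite sets depend only on $k$ and $q$.

- A *color* is an element of $\{1,\dots,3|P|\}$.
- A *port* is a triple $(p,o,\chi)$ of a speed, an offset $o\in\{0,\dots,\Delta\}$ and a color.
- A *type* $\tau$ is a set of at most three ports, together with a family of allowed subsets of that set.
- A *fast switch* is a pair $(\tau,O)$, where $O$ is an allowed subset of the type $\tau$.
- A *lane* is either a color or a pair $(p,\tau)$ of a speed and a type.

Let $K$ be the number of fast switches, and number the lanes $1,\dots,L$. Let $D\ge12K$ be a power of two, and put $\beta=D^L$. The *cell* at position $j\ge0$ and lane $\ell$ has index $Lj+\ell$ and weight

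$$\langle j,\ell\rangle=D^{-(Lj+\ell)} .$$

Cells are thus the places of a base-$D$ expansion.

The plant $\Pi_{k,q}$ has $d=k+3$ coordinates $x_p$, indexed by $p\in\{1\}\cup P$. Its equations are

$$x_p^{+}=\beta^{-p}x_p+\sum_iB_{p,i}u_i,\qquad u_i\in\{0,1\},\qquad y=\sum_px_p. \tag{1}$$

There are $\log_2\beta$ *slow switches*, which add $1/2,1/4,\dots,1/\beta$ to $x_1$. The fast switch $(\tau,O)$ adds to each $x_p$ with $p\in P$ the amount

$$\langle0,(p,\tau)\rangle+\sum_{o,\chi:\ (p,o,\chi)\in O}\langle o,\chi\rangle .$$

In one step, $x_1$ receives at most $1-1/\beta$, and every other coordinate receives at most $4K/D\le1/3$. Hence $S=[0,1]^d$ is invariant.

An action has *age* $a$ if $a$ further actions have followed it. A fast switch $(\tau,O)$ that is on at age $a$ contributes

$$\sum_{p\in P}\langle pa,(p,\tau)\rangle+\sum_{(p,o,\chi)\in O}\langle pa+o,\chi\rangle \tag{2}$$

to the output. We call the terms of the first sum its *labels*.

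The *load* $n_i$ of cell $i$ is the number of terms (2), over a whole action sequence, that fall in that cell. Given the cell, a switch and one of its ports determine the age, and for a label the cell alone determines it. Thus $n_i\le3K\le D/4$. We will use the bound

$$\sum_{i>i_0}\frac D4D^{-i}\le\frac13D^{-i_0}. \tag{3}$$

After $t$ steps, the output is the sum of the free response, the fast part $\sum_in_iD^{-i}$, and the slow part. The possible slow parts are exactly the multiples of $\beta^{-t}$ in $[0,1)$.

### B. Embedding a Formula in the Time Axis

A *network* is a graph of maximum degree three in which each vertex has a family of allowed subsets of its incident edges. It is *solvable* if each vertex can claim an allowed subset so that every edge is claimed exactly once.

Given a formula $\varphi$ with $m$ clauses, put $n=\lceil(3m)^{1/k}\rceil$ and $R=(2k-1)n$.

**Lemma 2** (Mesh Network). *In polynomial time one can build a network that is solvable if and only if $\varphi$ is satisfiable. Its vertices are pairs $(h,\lambda)\in\{0,\dots,n-1\}^k\times\{0,\dots,R\}$. Adjacent vertices satisfy $\|h-h'\|_1\le1$ and $|\lambda-\lambda'|\le1$.*

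*Proof.* Use one token for each literal occurrence, and fill the mesh with dummy tokens. Initially, place the occurrences of each variable consecutively along a Hamiltonian path. Route the tokens in $R$ rounds so that the three occurrences of each clause become consecutive along that path.

For each occurrence, create the vertex $(h,\lambda)$ when its token is at $h$ after round $\lambda$, and join these vertices in order. In layer $0$, join consecutive occurrences of the same variable. In layer $R$, join the middle occurrence of each clause to the other two. All degrees are at most three.

Now label the edges with bits. At every vertex other than a clause middle in layer $R$, require the incident bits to be equal. The three edges at a clause middle then carry the values of the clause's variables, and we require them to satisfy the clause. Such a labeling exists exactly when $\varphi$ is satisfiable.

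Finally, choose a first endpoint of each edge. Read bit 1 as a claim by that endpoint and bit 0 as a claim by the other. □

**Lemma 3** (Resonant Ages). *Let $T_0=Cn^{k+4}$, where $C$ is a sufficiently large integer depending on $k$ and $q$. In polynomial time one can give the vertices of this network distinct integer ages $a_v\in[T_0,\mu(T_0+R))$, and give each edge $vv'$ speeds $p,p'\in P$, such that*

$$|pa_v-p'a_{v'}|\le\Delta. \tag{4}$$

*Proof.* For a mesh point $h$, put

$$\sigma_h=\mu^{-m_h}\prod_{i=1}^k(1+i/q)^{h_i},$$

where $m_h$ is the integer for which $\sigma_h\in[1,\mu)$. Since $1<1+i/q<\mu$, we have $0\le m_h\le kn$. The number $\sigma_h$ is rational with $O(n)$ bits. Define

$$a_{(h,\lambda)}=\lfloor\sigma_h(T_0+\lambda)\rfloor .$$

These ages lie in the stated range.

Vertices with the same $h$ have distinct ages because $\sigma_h\ge1$. For $h\ne h'$, recall that $\mu=1+(k+1)/q$, so Lemma 1 gives

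$$|\sigma_h-\sigma_{h'}|\ge|\log\sigma_h-\log\sigma_{h'}|\ge c(kn)^{-(k+3)} .$$

For large $C$ it follows that $|\sigma_h-\sigma_{h'}|T_0\ge\mu R+1$. These vertices therefore have distinct ages too.

If $h'$ is obtained by adding one to $h_i$, then $m_{h'}-m_h\in\{0,1\}$. Hence $\sigma_{h'}/\sigma_h$ equals $(q+i)/q$ or $(q+i)/\bar q$. So every edge has speeds $p,p'$ with $p\sigma_h=p'\sigma_{h'}$, where we take $p=p'=q$ if $h=h'$. Allowing for the change of layer and for rounding gives

$$|pa_v-p'a_{v'}|\le\bar q\mu+\bar q\le\Delta .$$ □

Lemma 3 is what allows the plant to stay fixed. The network grows with $\varphi$, but it uses only finitely many speeds and offsets.

### C. Writing the Formula in the Set-Point

Give the edge $e=vv'$ the position $j_e=\max(pa_v,p'a_{v'})$. An edge of position $j$ has an endpoint of age $j/p$ for some $p\in P$. Since ages are distinct, at most $3|P|$ edges share a position. Give edges of the same position distinct colors $\chi_e$.

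The port of $e$ at $v$ is $(p,\,j_e-pa_v,\,\chi_e)$, and likewise at $v'$. By (4), its offset is in range. Different edges at $v$ have different ports. These ports, with the allowed subsets at $v$, form a type $\tau_v$. Define

$$z_\varphi=\sum_v\sum_{p\in P}\langle pa_v,(p,\tau_v)\rangle+\sum_e\langle j_e,\chi_e\rangle, \tag{5}$$

$$T_1=1+\max_va_v,\qquad T_2=qT_0-\Delta .$$

The cells in (5) are distinct, and their positions lie in $[qT_0,\bar q(T_1-1)]$. We have $T_1=O(m^{(k+4)/k})$. Since $\mu<2<q$ and $R=o(T_0)$, we also have $T_1\le T_2$ for large $m$.

**Lemma 4** (Reaching and Satisfiability). *Let $b\ge\bar qT_1$, and start the plant at rest.*

1) *If $\varphi$ is satisfiable, some sequence of $T_1$ actions gives $y=z_\varphi$.*
2) *If some sequence of at most $T_2$ actions gives $|y-z_\varphi|\le\beta^{-b}$, then $\varphi$ is satisfiable.*

*Proof.* For 1), take a solution of the network, and let $O_v$ be the set of ports of the edges that $v$ claims. Turn on $(\tau_v,O_v)$ at age $a_v$ for each $v$, and leave all other switches off. The contributions (2) add up to (5).

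For 2), let $z_i\in\{0,1\}$ be the digit of $z_\varphi$ in cell $i$. The slow part is a multiple of $\beta^{-T_2}$, so

$$y-z_\varphi\equiv E:=\sum_{i>LT_2}(n_i-z_i)D^{-i}\pmod{\beta^{-T_2}} .$$

By (3), $|E|\le\beta^{-T_2}/3$, and hence $|y-z_\varphi|\ge|E|$. Suppose the first index $i>LT_2$ with $n_i\ne z_i$ is at most $L(b-1)$. Then (3) gives

$$|E|\ge\tfrac23D^{-i}\ge\tfrac23\beta^{1-b}>\beta^{-b},$$

a contradiction. So loads equal digits at all positions in $[T_2,b-2]$. This range contains every cell of (5).

The label cell at position $qa_v$ and lane $(q,\tau_v)$ has load one. Thus exactly one switch $(\tau_v,O_v)$ of type $\tau_v$ is on at age $a_v$. Let $v$ claim the edges whose ports lie in $O_v$.

Now suppose that a switch $(\tau,O)$ of age $a$ writes to the cell of an edge $e$ through a port $(p,o,\chi_e)$. It also writes a label at position $pa=j_e-o$, which lies in $[T_2,b-2]$. That label must appear in (5), so $a=a_v$ and $\tau=\tau_v$ for some vertex $v$. The switch is therefore $(\tau_v,O_v)$. The port belongs to an edge at $v$ with position $j_e$ and color $\chi_e$, and that edge is $e$.

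Consequently, the load of the cell of $e$ is the number of endpoints that claim $e$. This load is one, so the network is solvable. □

### D. Main Theorems

**Theorem 1** (Search with a Fallback). *On $\Pi_{k,q}$, every task can be completed in $b+1$ steps. For each integer $0\le g\le b$, gap $b-g$ is attained at cost $2^{O(g)}\mathrm{poly}(b)$ by a deterministic state-feedback policy.*

*Proof.* In $b+1$ steps, the slow switches can contribute exactly $z$. The free response is then at most $d\beta^{-b-1}\le\beta^{-b}$. This proves the first claim.

Call a sequence *admissible* if it has length at most $g$, or if it has length at most $b+1$ and uses only slow switches. Let the policy play the first action of a shortest admissible sequence that reaches the target. Sequences of the first kind can be enumerated. For the second kind, test for each length $t$ whether a multiple of $\beta^{-t}$ in $[0,1)$ lies in the required interval.

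Suffixes of admissible sequences are admissible, so the shortest length drops at every step. The policy is therefore optimal if $t^*\le g$. Otherwise its gap is at most $(b+1)-(g+1)$. □

In particular, any maximum tolerable time of at least $b+1$ leaves every task feasible. Taking $g=b$ gives exact optimality at cost $\mathrm{poly}(\mathcal N_S)$.

**Theorem 2** (Lower Bound). *Fix $\Pi_{k,q}$, a rational $\eta\in(0,1]$ and $\delta<1$. Write $g=b^\eta$.*

1) *Unless NP = RP, gap $b-g$ cannot be attained at polynomial cost.*
2) *Under rETH, it cannot be attained at cost $2^{o(g^{k/(k+4)})}$.*

*Proof.* Given $\varphi$, put $b=\lceil(\bar qT_1)^{1/\eta}\rceil$. Then $b\ge\bar qT_1$ and $T_1+2\le g=O(T_1)$. Consider the task

$$z=z_\varphi+\tfrac12\beta^{-(b-2)},\qquad x_1(0)=\tfrac12\beta^{T_1-(b-2)},\qquad x_p(0)=0\quad(p\in P).$$

It can be built in polynomial time.

At time $T_1$, the free response equals $z-z_\varphi$. By Lemma 4, the target can be reached at that time if and only if $\varphi$ is satisfiable.

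At any other time $t\le b-2$, consider $\beta^{b-2}y$ modulo one.

- The slow part contributes an integer.
- The fast part contributes an integer plus a number in $[0,1/3]$, by (3).
- The free response contributes $\frac12\beta^{T_1-t}$. This is an integer if $t<T_1$, and it is at most $1/(2\beta)$ if $t>T_1$.

On the other hand, $\beta^{b-2}z\equiv1/2$, because the positions in (5) are at most $b-3$. Since $\beta\ge16$, we have $1/3+1/(2\beta)+\beta^{-2}<1/2$. So the state is outside the target at time $t$.

It follows that $t^*=T_1$ if $\varphi$ is satisfiable, and $t^*\ge b-1$ otherwise.

Run an algorithm with gap $b-g$, and accept if its sequence reaches the target within $b-2$ steps. An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability at least $1-\delta$, because $T_1+b-g\le b-2$. A constant number of repetitions makes the error small, which proves 1). Since $g^{k/(k+4)}=O(m)$, the same procedure proves 2). □

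For irrational $\eta$ the proof is unchanged, provided $b$ is chosen within a constant factor above $(\bar qT_1)^{1/\eta}$. To find such a $b$, try the powers of two from $\bar qT_1$ up to a fixed polynomial in $T_1$. Cut each run off at the time bound, which is polynomial in 1) and is $2^{\xi m}$, for an arbitrarily small fixed $\xi>0$, in 2). No trial accepts an unsatisfiable formula.

For $k=1$ the plant has four state variables. Unless NP = RP, its best gap at polynomial cost is at most $b$ but cannot be brought down to $b-b^\eta$ for any fixed $\eta>0$. As $k$ grows, the exponent $k/(k+4)$ approaches the exponent one of exhaustive search.

## VI. Case Study: One On/Off Input, Starting at Rest

Theorem 2 uses many switches, and it uses the initial state as a clock. Neither is needed to rule out savings that are a constant fraction of the fallback time.

**Theorem 3** (On/Off Control). *For every $\epsilon\in(0,1/2)$ there is a plant with one input $u\in\{0,1\}$ and spectral radius $\rho<1$ with the following properties. Consider tasks that start at rest, and put $t_0=\log(\beta^b)/\log(1/\rho)$.*

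1) *A sequence that reaches the target within $t_0$ steps can be found in polynomial time.*
2) *It is NP-hard to distinguish $t^*\le\epsilon t_0$ from $t^*>(1-\epsilon)t_0$.*
3) *Gap $(1-2\epsilon)t_0$ cannot be attained at polynomial cost unless NP = RP. Under rETH, it cannot be attained at cost $2^{O(t_0^{1-\epsilon})}$.*

*Proof.* Take $k=\lceil4/\epsilon\rceil$. Choose $q$ large enough that also $1/\bar q\le\epsilon$ and $\mu^{-2}>1-\epsilon$. Number the switches of $\Pi_{k,q}$ as $0,\dots,W-1$. The new plant has coordinates $\xi_{p,i}\in[0,2]$ and equations

$$\xi_{p,0}^+=\beta^{-p}\xi_{p,W-1}+u,\qquad \xi_{p,i}^+=\xi_{p,i-1}\quad(1\le i<W),\qquad y=\sum_{p,i}B_{p,i}\xi_{p,i}.$$

Its spectral radius is $\beta^{-1/W}$, so $t_0=Wb$.

An input of age $Wa+i$ contributes $\sum_pB_{p,i}\beta^{-pa}$ to the output. This is the contribution of switch $i$ at age $a$ in (1). Hence, from rest, the outputs attainable in $Wt$ steps are those that $\Pi_{k,q}$ attains in $t$ steps. Shorter sequences can be padded with initial zeros. Writing $z$ with the slow switches proves 1).

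For 2), use the set-point $z_\varphi$ with $b=\bar qT_1$. If $\varphi$ is satisfiable, Lemma 4 gives $t^*\le WT_1\le\epsilon t_0$. Otherwise it gives $t^*>WT_2$, and

$$\frac{WT_2}{t_0}\ge\frac{qT_0-\Delta}{\bar q\,(\mu(T_0+R)+1)}\longrightarrow\mu^{-2}>1-\epsilon\qquad(m\to\infty).$$

For 3), accept when the returned sequence reaches the target within $(1-\epsilon)t_0$ steps. This decides satisfiability with one-sided error. Finally, $t_0=O(m^{1+4/k})$, so $t_0^{1-\epsilon}=O(m^{1-\epsilon^2})=o(m)$. □

Under rETH, therefore, the cost $\mathrm{poly}(\mathcal N_S)$ cannot be lowered to $\exp(O((\log\mathcal N_S)^{1-\epsilon}))$ on this plant. This holds even for a gap that is almost the whole duration of the elementary controller.

## VII. Conclusion

We have shown that the time gap in PAC time-optimal control has a computational price that persists when the dynamics are known, linear, stable and fixed. Under rETH, limited exhaustive search with an elementary fallback is nearly optimal on our plants of large dimension.

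Three limitations remain. The plants are artificial, with very many switches or a very high order, so we claim no hardness for the benchmarks of [1]. The targets constrain one output, and we do not settle the case of small balls in the state space. Finally, each fixed plant leaves a gap between the exponent $k/(k+4)$ in Theorem 2 and the exponent one in Theorem 1.
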